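# The Price of Trust in Federated Private High-Dimensional Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax regret of federated sparse linear contextual bandits under joint differential privacy when the server need not be trusted. The $M$ clients are partitioned into silos of arbitrary sizes and privacy budgets, and everything that leaves a silo is public. Under a diversity condition on the contexts, one formula gives the regret for every partition and every margin exponent $\alpha\in[0,1]$. For $G$ equal silos, $N$ users, sparsity $s$, dimension $d$ and $\alpha=0$, it reads

$$\min\Big\{N,\ M+\sqrt{sN}+\frac{s\sqrt G}{\epsilon}+\min\Big\{\sqrt{sGN},\frac{\sqrt{sGd}}{\epsilon}\Big\}\Big\}.$$

The algorithm runs in polynomial time and uses logarithmically many communication rounds. The lower bound holds for fully interactive protocols. The previous guarantee for this problem covered only a trusted server ($G=1$), where it was larger by polynomial factors in $s$.

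## 1 Introduction

In a federated high-dimensional bandit, $M$ clients each serve $T$ users. Rewards are linear in $d$-dimensional contexts, with a shared $s$-sparse parameter. Write $N=MT$. Anonymous (2025, Theorem 4) gives a private algorithm for this problem, HiBPA. Up to logarithms, its regret bound under margin exponent $\alpha<1$ has the two terms

$$s^{3(1+\alpha)/2}N^{(1-\alpha)/2}\qquad\text{and}\qquad (s^{3/2}/\epsilon)^{1+\alpha}.\tag{1}$$

HiBPA adds its noise at the server, which sees exact summaries of every client's data. All clients must therefore trust one party.

**Example 1.1.** *A national hospital chain and several hundred independent clinics want to learn a treatment rule from genomic features. The chain may pool the records of its own hospitals. No institution may disclose records to another, and each sets its own privacy budget. The clinics together hold most of the data, but it is unclear whether their data can be put to use.*

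This raises the following question.

*What is the optimal regret for a given division of the clients into groups that trust one another?*

Table 1: Regret for $\alpha=0$, omitting logarithms, an additive $M$ and the cap $N$. The earlier bounds are those stated in Theorems 4 and 5 of Anonymous (2025). That paper's summary table, like Chakraborty et al. (2024) for $M=1$, has $s\sqrt N$ as the first term of the upper bound.

| Trust model | Earlier upper bound | Earlier lower bound | This paper (both bounds) |
|---|---|---|---|
| Trusted server | $s^{3/2}\sqrt N+s^{3/2}/\epsilon$ | $\sqrt{sN}+\sqrt s/\epsilon$ | $\sqrt{sN}+s/\epsilon$ |
| $G$ equal silos | – | – | $\sqrt{sN}+s\sqrt G/\epsilon+\min\{\sqrt{sGN},\sqrt{sGd}/\epsilon\}$ |
| Any sizes and budgets | – | – | $\Phi$ (Definition 2) |

**Our Contributions.**

1. We give a gradient release whose noise level does not depend on $d$, even though the server is untrusted (Section 3). It leads to a bandit algorithm for arbitrary silos, budgets and client-specific context laws (Sections 4 and 5). With one silo it improves both terms of (1). With up to $s$ equal silos and no trusted server, it is still no worse than (1), up to logarithms and an unavoidable additive $M$.
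2. We prove a matching lower bound for every list of sizes and budgets (Section 6). A silo that can see the signal in its own data pays for privacy in $s$ dimensions, and a silo that cannot pays in $d$ dimensions. The main difficulty is to show that the first kind cannot usefully tell the second kind where to look.

Appendix A discusses earlier work and the origin of the techniques.

## 2 Model and Preliminaries

**Federated Model.** The clients are partitioned into $G$ silos. Silo $g$ has $M_g$ clients and a budget $\epsilon_g\in(0,1)$. In each of $T$ rounds, every client serves one new user. The *record* of user $i$ consists of contexts $X_{i,a}\in[-\nu,\nu]^d$ and potential rewards $r_{i,a}=\langle X_{i,a},\theta\rangle+\eta_{i,a}$ for the arms $a\in[K]$. Records are independent, and the law of a record depends only on the client. The silo sees the contexts, picks an arm $a_i$, and observes $r_{i,a_i}$. The regret is

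$$R(T)=\sum_i\Big(\max_a\langle X_{i,a},\theta\rangle-\langle X_{i,a_i},\theta\rangle\Big).$$

Between rounds, the silos and the server may exchange any bounded number of messages. These form the public transcript $\Pi$. Earlier messages determine who speaks next. Each message and each arm is a function of the transcript so far, the acting party's private coins, and the data that party has seen. A trusted server is the case $G=1$. The case $G=M$ has no trust between clients.

**Privacy.** Fix $\delta\in(0,1)$, and let $a_{-i}$ denote the arms of all users other than $i$.

**Definition 1 (Silo-JDP).** *A protocol is silo-JDP if, for any two fixed lists of records that differ only in one user $i$ of a silo $g$, the two output laws satisfy, for every event $E$,*
$$\mathbb P\big((\Pi,a_{-i})\in E\big)\le e^{\epsilon_g}\,\mathbb P'\big((\Pi,a_{-i})\in E\big)+\delta .$$

For $G=1$ no messages are needed, and this is joint differential privacy as in Chakraborty et al. (2024). For any $G$ and a common budget, it implies the Fed-JDP condition used by Anonymous (2025).

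**Assumptions.** Fix constants $\nu\ge1$, $0<\kappa\le\nu^2$ and $\Delta_*>0$, and an exponent $\alpha\in[0,1]$. Put
$$\gamma=\kappa/\nu^2,\qquad \bar s=s+\lceil16s/\gamma^2\rceil,\qquad \bar k=\lceil48\bar s/\gamma^2\rceil .$$

**Assumption 2.1 (Tails).** *We have $\|\theta\|_0\le s$ and $\|\theta\|_2\le1$. For every unit vector $v$, $\mathbb E\exp(\max_a\langle X_{i,a},v\rangle^2/\nu^2)\le2$. Given the contexts, each $\eta_{i,a}$ has mean zero and $\mathbb E\exp(\eta_{i,a}^2/\nu^2)\le2$.*

**Assumption 2.2 (Margin).** *The gap between a user's two largest mean rewards satisfies $\mathbb P(\mathrm{gap}\le h)\le(h/\Delta_*)^\alpha$ for all $h>0$.*

**Assumption 2.3 (Diversity).** *For an $\bar s$-sparse $\theta'$, let $\Sigma_g(\theta')$ be the second-moment matrix of the context that maximizes $\langle X_{i,a},\theta'\rangle$, averaged over the clients of silo $g$. Ties go to the first arm. Then $v^\top\Sigma_g(\theta')v\ge\kappa\|v\|_2^2$ for every $g$, every such $\theta'$ and every $3\bar s$-sparse $v$.*

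A sub-Gaussian bound for each arm gives Assumption 2.1 after multiplying $\nu$ by $\sqrt{\log_2(2K)}$. Assumption 2.2 is vacuous for $\alpha=0$, and an exponent above one implies the case $\alpha=1$.

**Remark 2.1 (On diversity).** Anonymous (2025) does not list a diversity assumption. Its estimation guarantee needs one, since a coordinate that is always zero cannot be estimated. Assumption 2.3 follows from the anti-concentration condition $\mathbb P(\langle X_{i,a},v\rangle^2\le h)\le\xi h$ for sparse unit $v$, used by Chakraborty et al. (2024). A union bound over the arms gives $\kappa=1/(4K\xi)$.

**Definition 2 (Resolution).** *For a number of rounds $t$ and a signal size $\mu>0$, put $n_g=M_gt$ and*
$$I_g(t,\mu)=\begin{cases}\min\{n_g,\ n_g^2\epsilon_g^2/s\}&\text{if } n_g\mu^2\ge1,\\ \min\{n_g,\ n_g^2\epsilon_g^2/d\}&\text{if } n_g\mu^2<1.\end{cases}$$
*Define*
$$\mu_t=\min\Big\{\mu:\ \mu^2\sum_gI_g(t,\mu)\ge1\Big\},\qquad e_t=\min\{1,\sqrt s\,\mu_t\},\qquad \Phi=M+\max_{t\in[T]}Mt\,e_t^{1+\alpha}.$$

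Here $I_g$ is the effective sample size of silo $g$, and $\mu_t$ is the smallest coordinate that the federation can resolve. The minimum exists because $\mu^2\sum_gI_g$ is increasing and right-continuous in $\mu$.

We write $\lambda=\log(ed/s)$ and $\Lambda=\sqrt{\log(eN)\log(e/\delta)}$. The quantities $\tilde I_g,\tilde\mu_t,\tilde e_t$ are defined as above with the budgets $\tilde\epsilon_g=\epsilon_g/\Lambda$. Constants $C$ in upper bounds depend only on $\nu,\kappa,\Delta_*$.

## 3 ShrunkStep: A Private Gradient Step without a Trusted Server

For $v\in\mathbb R^d$, let $v^*_{k+1}$ be the $(k+1)$-th largest magnitude among its entries, or zero if $k\ge d$. Let $\|v\|_{(k)}=\max_{|U|\le k}\|v_U\|_2$. Define
$$\Psi_k(v)_j=\operatorname{sign}(v_j)\,(|v_j|-v^*_{k+1})_+ .$$
In particular, $\Psi_d$ is the identity.

**Lemma 1 (Shrinkage).** *For all $v,v'$,*
$$\|\Psi_k(v)-\Psi_k(v')\|_2\le\sqrt{8k}\,\|v-v'\|_\infty,\qquad \|\Psi_k(v)-v\|_\infty\le\|v\|_{(k)}/\sqrt k .$$

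Shrinkage replaces $\sqrt d$ by $\sqrt k$ in the sensitivity. Its cost is a bias of the size of the silo's own sampling error, which averaging over silos does not remove. A silo therefore shrinks only when that error is below the target resolution.

**Algorithm 1** `ShrunkStep`$(\theta',\tau)$

*Input:* the chosen contexts $X_i$ and rewards $r_i$ from $\tau$ rounds of greedy play with $\theta'$.

1. Set $n_g=M_g\tau$, $\mu=\tilde\mu_\tau$ and $\bar r=6\nu\sqrt{\log(eN)}$. Set $k_g=\bar k$ if $n_g\mu^2\ge1$, and $k_g=d$ otherwise.
2. Silo $g$ computes $v_g=n_g^{-1}\sum_iX_i\,\mathrm{clip}_{[-\bar r,\bar r]}(r_i-\langle X_i,\theta'\rangle)$ over its users.
3. Silo $g$ publishes $y_g=\Psi_{k_g}(v_g)+\mathcal N(0,\sigma_g^2\mathbf I)$, where $\sigma_g=48\nu^2\sqrt{k_g}/(n_g\tilde\epsilon_g)$.
4. The server forms $v=\theta'+\nu^{-2}\sum_gw_gy_g$, with weights $w_g\propto\tilde I_g(\tau,\mu)$ that sum to one.
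5. The server keeps the $\bar s$ entries of $v$ of largest magnitude, projects onto the unit Euclidean ball, and publishes the result $\theta^+$.

**Theorem 1 (Estimation Error).** *Under Assumptions 2.1 and 2.3, let $\theta'$ be a fixed $\bar s$-sparse vector in the unit ball, and let $\tau\le T$. Then*
$$\|\theta^+-\theta\|_2\le(1-\gamma/2)\|\theta'-\theta\|_2+\mathcal E,\qquad \mathbb E\,\mathcal E^2\le Cs\lambda\tilde\mu_\tau^2 .$$

## 4 Algorithm Design: High-Dimensional Bandits with ShrunkStep

The bandit algorithm takes one step per episode. Episode lengths double slowly enough for the contraction in Theorem 1 to keep up with the falling noise. Each record enters one gradient only, so no composition of privacy losses is needed.

**Algorithm 2** `SiloGreedy`

Set $\theta_0=0$ and $\ell_0=\lceil4/\gamma\rceil$. For $\ell=0,1,\dots$, until round $T$ is reached:

1. For $\tau_\ell=2^{\lfloor\ell/\ell_0\rfloor}$ rounds, every client plays $\arg\max_a\langle X_{i,a},\theta_\ell\rangle$.
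2. Set $\theta_{\ell+1}=$ `ShrunkStep`$(\theta_\ell,\tau_\ell)$, and discard the episode's data.

Each silo sends $O(\gamma^{-1}\log(2T))$ vectors in total.

## 5 Privacy and Utility Guarantees of SiloGreedy

**Theorem 2 (Privacy).** *Algorithm 2 is silo-JDP.*

**Theorem 3 (Regret).** *Under Assumptions 2.1–2.3, with $L=1+\alpha\log N$, Algorithm 2 satisfies*
$$\mathbb E[R(T)]\le C(\lambda L)^{\frac{1+\alpha}2}M\Big(1+\sum_{t=1}^T\tilde e_t^{\,1+\alpha}\Big)\le C(\lambda L\Lambda^2)^{\frac{1+\alpha}2}\log(eT)\,\Phi .$$

**Discussion.** *1. Trusted server.* For $G=1$, $\tilde e_t\le\sqrt{s/(Mt)}+s\Lambda/(Mt\epsilon)$. At $\alpha=0$ the regret is therefore at most
$$C\sqrt{\log(ed/s)}\,\Big(M+\sqrt{sN}+\frac{s\sqrt{\log(e/\delta)}\,\log^{3/2}(eN)}{\epsilon}\Big).$$
For general $\alpha$ it is $\tilde O(M+s^{(1+\alpha)/2}N^{(1-\alpha)/2}+s/\epsilon)$. The first term of (1) falls by a factor $s^{1+\alpha}$, and the second becomes $s/\epsilon$. The term $M$ is the cost of the first round, and Theorem 4 shows that it is necessary.

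*2. Heterogeneous contexts.* The proof uses Assumption 2.3 only for the weighted average $\sum_gw_g\Sigma_g$. With equal sizes and budgets, it is enough that the pooled population is diverse, even if no single silo is.

## 6 Lower Bound

Let $R^*$ be the infimum, over silo-JDP protocols, of the largest expected regret over instances that satisfy Assumptions 2.1–2.3 with $K=2$ and $(\nu,\kappa,\Delta_*)=(2,\frac12,\frac1{10})$.

**Theorem 4 (Lower Bound).** *There is an absolute constant $c>0$ such that, for $2\le s\le d/2$, $\delta\le N^{-2}$, $\alpha\in[0,1]$, and all silo sizes and budgets,*
$$R^*\ge c\,\Phi/\log^{1+\alpha}(eG).$$

With Theorem 3, this gives $R^*=\Phi$ up to logarithmic factors in $d$, $N$ and $1/\delta$. Two cases have closed forms.

**Corollary 1 (Equal silos).** *If $M_g=M/G$ and $\epsilon_g=\epsilon$ for all $g$, then up to absolute constants*
$$\Phi\asymp\min\Big\{N,\ M+s^{\frac{1+\alpha}2}N^{\frac{1-\alpha}2}+\frac{s\sqrt G}\epsilon+\Gamma\Big\},$$
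*where*
$$\Gamma=\min\Big\{(sG)^{\frac{1+\alpha}2}\min\{N,d/\epsilon^2\}^{\frac{1-\alpha}2},\ \frac{\sqrt{sGd}}\epsilon\Big\}.$$

**Corollary 2 (More features than users).** *If $d\ge2N$ and $M_1\ge\dots\ge M_G$, then for every $t\in[T]$, $\mu_t$ is within a factor $\sqrt2$ of*
$$\min_{j\in[G]}\ \max\Big\{\frac1{\sqrt{M_jt}},\ \frac{\sqrt s}{t\,(\sum_{g\le j}M_g^2\epsilon_g^2)^{1/2}}\Big\}.$$

**Discussion.** *1. Three regimes.* Take equal silos and $\alpha=0$, and omit the terms $M$ and $N$.

- For $N\le d/\epsilon^2$, the regret is $\sqrt{sGN}+s\sqrt G/\epsilon$. Isolated silos would pay $\sqrt{sGN}+sG/\epsilon$, so collaboration reduces only the privacy term.
- For $d/\epsilon^2\le N\le Gd/\epsilon^2$, the regret stays at $\sqrt{sGd}/\epsilon$. It is polynomial in $d$ despite sparsity.
- For $N\ge Gd/\epsilon^2$, the regret is the pooled non-private rate $\sqrt{sN}$.

*2. Whose data matters.* In Corollary 2, a near-optimal protocol listens only to the $j$ largest silos, for some $j$ that depends on $t$. They pool their privacy budgets, but their sampling error is that of the smallest member. No protocol beats the sampling error of the largest silo by more than logarithmic factors. In Example 1.1 with $d\ge2N$, once the chain's privacy term is below its sampling term, the clinics' data cannot improve the rate.

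## 7 Conclusion

The quantity $\Phi$ describes the minimax regret for every partition of the clients and every list of budgets. The exact logarithmic factors, pure differential privacy, and matching lower bounds for $\alpha>1$ are not settled here. Theorem 4 concerns Definition 1 and the normalization $\|\theta\|_2\le1$. It does not cover weaker privacy notions, or protocols with a trusted shuffler or secure aggregation.

# Appendix

## A Related Work

*Bandits.* The closest works are Anonymous (2025) and Chakraborty et al. (2024), both of which assume a trusted curator. We take greedy episodes with forgetting from them. For $G=1$, our exponents are the ones suggested by non-private sparse bandits (Ren and Zhou, 2024) and private sparse regression (Cai et al., 2021). The main new content is the dependence on the silos. Wang et al. (2023) treat federated sparse bandits without differential privacy. Zhou and Chowdhury (2024) treat an untrusted server without sparsity.

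*Estimation.* Li et al. (2024) identify the effective sample size $\min\{n,n^2\epsilon^2/d\}$ for low-dimensional federated regression, and give algorithms for the sparse case. Cai et al. (2024) handle unequal sizes and budgets in nonparametric regression. For sparse means, equal sites and pure privacy, Zhang et al. (2024) state a lower bound that is the minimum of a single-site rate and a dimension-dependent rate. Kent et al. (2024) and Ma et al. (2024) show, under user-level local privacy, that enough local samples remove the polynomial dependence on $d$. We know of no earlier matching bounds in which each silo switches between $s$ and $d$ as in Definition 2.

*Techniques.* Subtracting the $(k+1)$-th largest entry is the merge step for Misra–Gries summaries (Agarwal et al., 2012). Lebeda and Tětek (2023) study the privacy of those summaries. Thresholding at an enlarged sparsity follows Jain et al. (2014).

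Lemma 4 is the rectangle property of protocols, applied to sparse estimation by Braverman et al. (2016). Duchi and Rogers (2019) and Asi et al. (2026) combine that approach with information bounds for private mechanisms. Lemma 5 adapts the argument of Barnes and Özgür (2021). Its use for large silos plays the role of the tracing attack in Cai et al. (2021). Reducing regret to estimation follows He et al. (2022). The steps specific to this paper are the coupling of the two kinds of silos in (8), and the treatment of a silo's own actions in Appendix F.4.

## B Preliminaries

**Proof of Lemma 1.** The order statistic $v^*_{k+1}$ is 1-Lipschitz in $\ell_\infty$. Soft thresholding is 1-Lipschitz in both its argument and its level. Each coordinate of $\Psi_k(v)-\Psi_k(v')$ is therefore at most $2\|v-v'\|_\infty$ in magnitude, and at most $2k$ coordinates are nonzero. For the second claim, $\|\Psi_k(v)-v\|_\infty\le v^*_{k+1}\le\|v\|_{(k)}/\sqrt k$. ∎

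**Lemma 2.** *The sequence $\mu_t$ is nonincreasing and $t\mu_t$ is nondecreasing. The same holds for $\tilde\mu_t$. Moreover, $(Mt)^{-1/2}\le\tilde\mu_t\le\Lambda\mu_t$.*

*Proof.* For $b\ge1$, consider the substitutions $t\to bt$, $(t,\mu)\to(t/b,b\mu)$ and $(\epsilon_g,\mu)\to(\epsilon_g/b,b\mu)$. None of them decreases $n_g\mu^2$ or $n_g\mu\epsilon_g$, so none decreases $\mu^2I_g$. This gives the two monotonicity claims and the upper bound. The lower bound follows from $\sum_g\tilde I_g\le Mt$. ∎

**Lemma 3.** *If each coordinate of $\xi\in\mathbb R^d$ has $\psi_2$-norm at most $\sigma$, and $k\ge s$, then $\mathbb E\|\xi\|_{(k)}^2\le k\sigma^2\lambda$.*

*Proof.* It suffices to treat $k\le d$. By convexity, $\exp(\|\xi\|^2_{(k)}/(k\sigma^2))\le k^{-1}\sum_j\exp(\xi_j^2/\sigma^2)$. The right side has mean at most $2d/k$. Apply Jensen's inequality. ∎

We also use three standard facts.

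- Independent centered variables satisfy $\|\sum_iY_i\|_{\psi_2}^2\le C\sum_i\|Y_i\|_{\psi_2}^2$ (Vershynin, 2018, Proposition 2.6.1).
- An $m\times q$ matrix of independent uniform signs has expected squared operator norm at most $C(m+q)$ (Vershynin, 2018, Theorem 4.4.5).
- For $\epsilon<1$, adding Gaussian noise of standard deviation $D\sqrt{2\log(e/\delta)}/\epsilon$ to a statistic of $\ell_2$-sensitivity $D$ is $(\epsilon,\delta)$-private (Dwork and Roth, 2014, Theorem A.1).

## C Proof of Theorem 1

Let $h=\theta-\theta'$, so that $\|h\|_2\le2$.

**Thresholding.** Let $A$ be the set of retained coordinates, $S=\operatorname{supp}\theta$, and $U=A\cup S\cup\operatorname{supp}\theta'$. Then $|U|\le3\bar s$.

If $S\setminus A$ is nonempty, then $|A\setminus S|\ge\bar s-s$. Every entry of $v$ on $S\setminus A$ is no larger in magnitude than every entry on $A\setminus S$, and $v=v-\theta$ on $A\setminus S$. Hence
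$$\|v_{S\setminus A}\|_2\le\sqrt{s/(\bar s-s)}\,\|(v-\theta)_U\|_2\le\tfrac\gamma4\|(v-\theta)_U\|_2 .$$
We have $v_A-\theta=(v-\theta)_{A\cup S}-v_{S\setminus A}$, and the projection does not increase the distance to $\theta$. Therefore
$$\|\theta^+-\theta\|_2\le(1+\gamma/4)\|(v-\theta)_U\|_2 .\tag{2}$$

**Local gradients.** The residual $\langle X_i,h\rangle+\eta_i$ has $\psi_2$-norm at most $3\nu$, so it is clipped with probability at most $2N^{-4}$. Write
$$v_g=\Sigma_g(\theta')h+b_g+\xi_g,$$
where $\xi_g=v_g-\mathbb Ev_g$ and $b_g$ is the clipping bias. Cauchy–Schwarz in each unit direction gives $\|b_g\|_2\le CN^{-2}$, which is at most $C\mu$ by Lemma 2. Since $\|X_i\|_\infty\le\nu$, each coordinate of $\xi_g$ has $\psi_2$-norm at most $C/\sqrt{n_g}$.

Assumption 2.1 gives $\Sigma_g(\theta')\preceq\nu^2\mathbf I$. For a silo with $n_g\mu^2\ge1$, Lemma 1 and the inequality $\sqrt{3\bar s/\bar k}\le\gamma/4$ give
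$$\|(\Psi_{\bar k}(v_g)-v_g)_U\|_2\le\tfrac\gamma4\big(\nu^2\|h\|_2+\|b_g\|_2+\|\xi_g\|_{(\bar k)}\big).$$
The other silos have no shrinkage error.

**Aggregation.** Let $\Sigma=\sum_gw_g\Sigma_g(\theta')$. The $U\times U$ block of $\mathbf I-\nu^{-2}\Sigma$ has spectrum in $[0,1-\gamma]$, and $h$ is supported in $U$. Writing $\zeta_g$ for the Gaussian noise, we obtain
$$\|(v-\theta)_U\|_2\le\big(1-\tfrac{3\gamma}4\big)\|h\|_2+C\mu+\Big\|\sum_gw_g(\xi_g+\zeta_g)\Big\|_{(3\bar s)}+\sum_{g:\,n_g\mu^2\ge1}w_g\|\xi_g\|_{(\bar k)} .$$

Since $\bar k\le Cs$, we have $n_g^{-1}+\sigma_g^2\le C/\tilde I_g$. Each coordinate of $\sum_gw_g(\xi_g+\zeta_g)$ thus has squared $\psi_2$-norm at most
$$C\sum_gw_g^2/\tilde I_g=C\Big/\sum_g\tilde I_g\le C\mu^2 .$$
In the last sum, $n_g^{-1}\le\mu^2$. By Lemma 3, both random terms have $L^2$-norm at most $C\mu\sqrt{s\lambda}$. Combine this with (2) and $(1+\gamma/4)(1-3\gamma/4)\le1-\gamma/2$. ∎

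## D Proof of Theorem 2

Replace the record of a user $i$ of silo $g$ in episode $\ell$. Messages from earlier episodes have the same law under both inputs, so condition on them. Any other arm in episode $\ell$ depends only on $\theta_\ell$ and on that user's own contexts. Only one summand of $v_g$ changes, and $v_g$ moves by at most $2\nu\bar r/n_g$ in $\ell_\infty$.

By Lemma 1, $\Psi_{k_g}(v_g)$ has $\ell_2$-sensitivity at most $D=2\nu\bar r\sqrt{8k_g}/n_g$. Since $\sigma_g=D\sqrt{2\log(e/\delta)}/\epsilon_g$, the message $y_g$ is $(\epsilon_g,\delta)$-private. The rest of $(\Pi,a_{-i})$ is computed from $y_g$, unchanged records and fresh noise. ∎

## E Proof of Theorem 3

Every episode that starts by round $T$ has $\tau_\ell\le T$. Let $\rho_\ell=(\mathbb E\|\theta_\ell-\theta\|_2^2)^{1/2}$. Theorem 1, applied conditionally on $\theta_\ell$, and the inequality $1-\gamma/2\le4^{-1/\ell_0}$ give
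$$\rho_{\ell+1}\le4^{-1/\ell_0}\rho_\ell+C\sqrt{s\lambda}\,\tilde\mu_{\tau_\ell},\qquad\rho_0\le1 .$$
By Lemma 2, $\tilde\mu_{\tau_m}\le2^{1+(\ell-m)/\ell_0}\tilde\mu_{\tau_\ell}$ for $m\le\ell$. Unrolling the recursion therefore gives a convergent geometric series. Using also $\rho_\ell\le2$, we get
$$\rho_\ell\le\tau_\ell^{-2}+C\sqrt\lambda\,\tilde e_{\tau_\ell}.\tag{3}$$

Condition on $\theta_\ell$ and put $\varrho=\|\theta_\ell-\theta\|_2$. For a user $i$ in episode $\ell$, let $Z=2\max_a|\langle X_{i,a},\theta_\ell-\theta\rangle|$. The user's regret is at most $Z\mathbf 1\{\mathrm{gap}\le Z\}$. For $z=2\nu\varrho\sqrt{2L}$, Assumption 2.1 gives $\mathbb P(Z>z)\le2e^{-2L}$. The conditional expected regret is then at most
$$z\,\mathbb P(\mathrm{gap}\le z)+\sqrt{\mathbb EZ^2\,\mathbb P(Z>z)}\le C(\sqrt L\varrho)^{1+\alpha}+C\varrho N^{-\alpha}\le C(\sqrt L\varrho)^{1+\alpha}+C/N .$$

Since $1+\alpha\le2$, we have $\mathbb E\varrho^{1+\alpha}\le\rho_\ell^{1+\alpha}$. Each episode length $2^m$ occurs at most $\ell_0$ times. Summing over users with (3) gives
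$$\mathbb E[R(T)]\le C(\lambda L)^{\frac{1+\alpha}2}M\Big(1+\sum_{2^m\le T}2^m\tilde e_{2^m}^{\,1+\alpha}\Big).$$
Because $\tilde e_t$ is nonincreasing, the last sum is at most $2\sum_{t\le T}\tilde e_t^{\,1+\alpha}$. This is the first bound. Lemma 2 gives $M\tilde e_t^{\,1+\alpha}\le\Lambda^{1+\alpha}\Phi/t$, which yields the second. ∎

## F Proof of Theorem 4

All constants in this appendix are absolute.

### F.1 Two lemmas on private protocols

The *input* of a silo consists of its coins, its records, and any latent variables used to generate them. Regard the server as a silo without users. A *view* is a pair $V=(\Pi,Y)$, where $Y$ is a function of $\Pi$ and the input of one silo $g$.

**Lemma 4 (Product structure).** *If the inputs are independent, they remain independent given $V$. For $h\ne g$, the input of silo $h$ has the same law given $V$ as given $\Pi$. In particular, if each $W_h$ is a centered square-integrable function of the input of silo $h$, then the variables $\mathbb E[W_h|V]$ are orthogonal.*

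*Proof.* Given the earlier messages, the next message is a function of one input. Conditioning on it changes only that factor of the product law. Induct on the messages, and treat $Y$ as one last message. For $h\ne h'$, conditional independence gives $\mathbb E\langle\mathbb E[W_h|V],\mathbb E[W_{h'}|V]\rangle=\mathbb E\langle W_h,W_{h'}\rangle=0$. ∎

**Lemma 5 (Information).** *Let $Z_1,\dots,Z_n$ be independent and uniform on $\{\pm1\}^D$, and independent of $\Xi$. Suppose that the law of $V$ given $(Z,\Xi)$ is $(\epsilon,\delta)$-private in each $Z_i$, with $\epsilon\le1$. Let $W=W(Z,\Xi)$ satisfy $\mathbb E[e^{\langle u,W\rangle}|\Xi]\le e^{v(\Xi)\|u\|_2^2/2}$ for all $u$. Then*
$$\mathbb E\|\mathbb E[W|V]\|_2^2\le2n(2\epsilon^2+3D\delta)\,\mathbb Ev(\Xi).$$

*Proof.* By Jensen's inequality it suffices to prove the bound with $\Xi$ fixed. Fix also $Z_{-i}$. Let $P_z$ be the law of $V$ when $Z_i=z$, let $\bar P$ be the average of these laws, and let $f=dP_z/d\bar P\le2^D$. Averaging the privacy inequalities gives
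$$\mathbb E_{\bar P}(f-e^\epsilon)_+\le\delta,\qquad \mathbb E_{\bar P}(e^{-\epsilon}-f)_+\le\delta .$$

Put $\varphi(f)=f\log f-f+1$. For $f\ge1$, we have $\varphi(f)\le\varphi(e^\epsilon)+D(f-e^\epsilon)_+$ and $\varphi(e^\epsilon)\le\epsilon^2$. For $f\le1$, we have $\varphi(f)\le(1-f)^2\le2\epsilon^2+2(e^{-\epsilon}-f)_+$. Hence $\mathrm{KL}(P_z\|\bar P)=\mathbb E_{\bar P}\varphi(f)\le2\epsilon^2+3D\delta$. By independence of the $Z_i$, the mutual information satisfies
$$\mathsf I(Z;V)\le\sum_i\mathsf I(Z_i;V|Z_{-i})\le n(2\epsilon^2+3D\delta).$$

The Donsker–Varadhan inequality gives $\langle u,\mathbb E[W|V]\rangle\le\mathrm{KL}(P_{Z|V}\|P_Z)+v\|u\|_2^2/2$. Optimizing over $u$ yields $\|\mathbb E[W|V]\|_2^2\le2v\,\mathrm{KL}(P_{Z|V}\|P_Z)$. Take expectations. ∎

### F.2 The hard instances

Fix $t\in[T]$. We count regret in the first $t$ rounds only, and $\Pi$ now denotes the transcript of those rounds. For a small constant $c_0\le1/16$, set
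$$n_h=M_ht,\qquad \omega=\frac{c_0}{\log(eG)},\qquad \mu=\frac{\omega e_t}{\sqrt s},\qquad q=s-1,\qquad r=\mu\sqrt q\le\omega,\qquad p=\frac{r^\alpha}2 .$$

Call silo $h$ *large* if $n_h\mu^2\ge\omega$, and *small* otherwise. The number $\mu_0=\mu/\sqrt\omega$ is less than $\mu_t$, so $\mu_0^2\sum_hI_h(t,\mu_0)<1$. A large silo has $n_h\mu_0^2\ge1$, which then forces $I_h(t,\mu_0)=n_h^2\epsilon_h^2/s$. Therefore
$$\mu^2\sum_{h\text{ large}}n_h^2\epsilon_h^2\le\omega s,\qquad \mu^2\sum_{h\text{ small}}n_h\min\{1,n_h\epsilon_h^2/d\}\le\omega .\tag{4}$$

**Prior.** Draw distinct indices $J=(J_1,\dots,J_q)$ uniformly from $[d-1]$. Independently, draw $x$ uniformly from $[-1,1]^q$. Let $\theta=(\frac12,\vartheta)$, where $\vartheta_{J_l}=\mu x_l$ and the other entries of $\vartheta\in\mathbb R^{d-1}$ vanish. For $z\in\mathbb R^{d-1}$, write $\bar z=(z_{J_1},\dots,z_{J_q})$.

**Records.** Each user has independent variables
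$$b\sim\mathrm{Bernoulli}(p),\quad w\sim\mathrm{Unif}[-\tfrac r{10},\tfrac r{10}],\quad z\sim\mathrm{Unif}\{\pm1\}^{d-1},\quad\eta\sim\mathcal N(0,1).$$
In a large silo, put $y=\mu\langle\bar z,x\rangle+\eta$. In a small silo, put $y=\mu\langle\bar z,\chi\rangle+\eta$, where each user draws fresh independent signs $\chi_l$ with $\mathbb E\chi_l=x_l$. The arms are $a=\pm1$.

- If $b=1$, arm $a$ has context $a(w,z)$ and reward $a(w/2+y)$.
- If $b=0$, arm $a$ has context $(a,z)$ and reward $a/2+y$.

A record is thus a fixed function of $(b,w,z,y)$.

**The assumptions hold whenever $r\le\frac12$.** We have $\|\theta\|_0\le s$ and $\|\theta\|_2\le1$. For a unit vector $v$, Cauchy–Schwarz gives $\max_a\langle X_a,v\rangle^2\le1+\langle z,v'\rangle^2$ for some unit vector $v'$. A centered variable $Y$ with sub-Gaussian variance proxy $\sigma^2<2$ has $\mathbb Ee^{Y^2/4}\le(1-\sigma^2/2)^{-1/2}$. The context condition follows because $e^{1/4}\sqrt2<2$. The reward noise is conditionally centered with proxy at most $1+r^2\le5/4$, which gives the noise condition.

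When $b=0$, a greedy rule picks a fixed arm, whose context has second moment $\mathbf I$. Since $p\le\frac12$, Assumption 2.3 holds with $\kappa=\frac12$.

The gap is $1$ when $b=0$, and $|w+2\mu\langle\bar z,x\rangle|$ when $b=1$. For $h<1$, this gives $\mathbb P(\mathrm{gap}\le h)\le p\min\{1,10h/r\}\le(10h)^\alpha$. For $h\ge1$ the margin bound is trivial.

**Regret of one user.** The variable $Y=\mu\langle\bar z,x\rangle$ has variance $r^2/3$ and kurtosis at most $3$. Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge r/3$. A user's regret is at least $b(|Y|-aY-|w|)$, and $\mathbb E|w|=r/20$. Averaged over the prior,
$$\mathbb E[\text{regret of user }i]\ge pr/4-\mu\,\mathbb E[b_ia_i\langle\bar z_i,x\rangle].\tag{5}$$

### F.3 Views reveal little about the signal

We use two kinds of views.

1. For a small silo $g$, $V$ consists of $\Pi$ and all the records and coins of $g$. In this case set $\mathcal I=\emptyset$.
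2. For a large silo $g$ and a fixed set $\mathcal I$ of at most $4\omega/\mu^2$ of its users, $V$ consists of $\Pi$ and the records and arms of the users in $\mathcal I$.

**Lemma 6.** *For either kind of view and small enough $c_0$, the posterior mean $\hat x=\mathbb E[x|V,J]$ satisfies $\mathbb E\|\hat x\|_2^2\le Cc_0^{1/4}q$.*

*Proof.* **Step 1: large silos.** Fix $(J,x)$. Let $S=\sum_i\eta_i\bar z_i$, summed over the users of all large silos. Write $S=S^{\mathcal I}+\sum_hS^h$, where $S^{\mathcal I}$ covers the users in $\mathcal I$ and $S^h$ covers the remaining users of silo $h$. We have $\mathbb E\|S^{\mathcal I}\|_2^2=q|\mathcal I|$.

Apply Lemma 5 to $S^h$, with $Z_i=\bar z_i$, with $\Xi$ all other variables that generate the records, and with $v=\sum_i\eta_i^2$. Changing $Z_i$ changes one record. For $h\ne g$, Lemma 4 lets us replace $V$ by $\Pi$, which is private. For $h=g$ and $i\notin\mathcal I$, the view $V$ is a function of $(\Pi,a_{-i})$ and unchanged records, so it is private too. By the orthogonality in Lemma 4,
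$$\mathbb E\|\mathbb E[S|V]\|_2^2\le2q|\mathcal I|+4\sum_{h\text{ large}}n_h^2(2\epsilon_h^2+3q\delta).$$

Now average over the prior. The pairs $(J_l,x_l)$ are exchangeable, so each coordinate of $S$ contributes equally. Using (4), $s\le2q$, $\delta\le N^{-2}$ and $\mu\le\omega$, the first coordinate satisfies
$$\mu^2\,\mathbb E\big(\mathbb E[S_1|V,J,x]\big)^2\le36\omega .\tag{6}$$

**Step 2: likelihood ratios.** Condition on $(J_l,x_l)_{l\ge2}$. Then $J_1$ is uniform over $d-q\ge d/2$ candidates. Let $P_{j,u}$ be the law when $J_1=j$ and $x_1=u$.

For each user, let $\zeta$ be $y$ minus its terms with $l\ge2$. Describe the user by $(b,w,z,\zeta)$, together with $(\chi_l)_{l\ge2}$ in a small silo. At $u=0$, $\zeta$ is independent of the other variables. Its law is $\mathcal N(0,1)$ in a large silo and $\frac12\mathcal N(\mu,1)+\frac12\mathcal N(-\mu,1)$ in a small one. Hence $P_0=P_{j,0}$ does not depend on $j$.

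The likelihood ratio of $P_{j,u}$ to $P_0$ on the input of silo $h$ is
$$L_{h,j}(u)=\begin{cases}\prod_i(1+uz_{ij}\tau_i),\quad\tau_i=\tanh(\mu\zeta_i),&h\text{ small},\\[2pt] \prod_i\exp(\mu uz_{ij}\zeta_i-\mu^2u^2/2),&h\text{ large}.\end{cases}$$
By Lemma 4, the likelihood ratio of $V$ is $A_j(u)B_j(u)$, where
$$A_j(u)=\prod_{h\text{ small}}\mathbb E_0[L_{h,j}(u)|V],\qquad B_j(u)=\mathbb E_0\Big[\prod_{h\text{ large}}L_{h,j}(u)\,\Big|\,V\Big].$$
We compute all these conditional expectations from one regular conditional law. Put $\underline A_j=\inf_{|u|\le1}A_j(u)\in[0,1]$.

**Step 3: small silos, uniformly in $u$.** We claim that
$$\operatorname{avg}_j\mathbb E_0[1-\underline A_j]\le Cc_0^{1/4}.\tag{7}$$

For a small silo $h$, define $\beta_h>0$ by $\beta_h^2=\sqrt{c_0}\,n_h\mu^2/\omega$. Then $\beta_h^2\le\sqrt{c_0}\le\frac14$. Let $Y=\sum_iz_{ij}\tau_i$ and
$$E=\Big\{|Y|\le\beta_h/8,\ \sum_i\tau_i^2\le\beta_h/16\Big\}.$$
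Since $|\tau_i|\le\mu|\zeta_i|$, both $\|Y\|_{\psi_2}^2$ and $\|\sum_i\tau_i^2\|_{\psi_1}$ are at most $Cn_h\mu^2$ under $P_0$. Therefore $\mathbb E_0e^{2|Y|}\le C$ and
$$P_0(E^c)\le4\exp\big(-c\beta_h^2/(n_h\mu^2)\big)=4(eG)^{-c/\sqrt{c_0}} .$$

For $|u|\le1$ we always have $0\le L_{h,j}(u)\le e^{|Y|}$. On $E$, every $|\tau_i|\le\frac12$, so
$$|\partial_u\log L_{h,j}|\le|Y|+2\sum_i\tau_i^2\le\beta_h/4,\qquad |\partial_uL_{h,j}|\le\beta_h/2 .$$
Define
$$W_{h,j}(u)=(L_{h,j}(u)-1)\mathbf 1_E-\mathbb E_0\big[(L_{h,j}(u)-1)\mathbf 1_E\,\big|\,(\zeta_i)_i\big].$$
Then $W_{h,j}(0)=0$ and $|W_{h,j}'|\le\beta_h$.

Since $\mathbb E_0[L_{h,j}-1|(\zeta_i)_i]=0$, the difference $L_{h,j}-1-W_{h,j}$ equals $(L_{h,j}-1)\mathbf 1_{E^c}$ minus its conditional mean. The remainder $\varrho_{h,j}=\mathbb E_0[\sup_u|L_{h,j}-1-W_{h,j}|\mid V]$ thus has mean at most $2\mathbb E_0[e^{|Y|}\mathbf 1_{E^c}]$. For small $c_0$, Cauchy–Schwarz gives
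$$\sum_{h\text{ small}}\mathbb E_0\varrho_{h,j}\le CG(eG)^{-c/(2\sqrt{c_0})}\le C\sqrt{c_0}.$$

Let $m_{h,j}(u)=\mathbb E_0[W_{h,j}(u)|V]\in[-\frac12,\frac12]$. Then
$$\mathbb E_0[L_{h,j}|V]\ge(1+m_{h,j})(1-2\varrho_{h,j})_+\ge\exp(m_{h,j}-m_{h,j}^2)\,(1-2\varrho_{h,j})_+ .$$
Multiplying over the small silos yields
$$1-\underline A_j\le\sup_u\Big|\sum_hm_{h,j}(u)\Big|+\sum_h\sup_um_{h,j}(u)^2+2\sum_h\varrho_{h,j}.$$
Put $D_j=\int_{-1}^1\sum_h\mathbb E_0\,m'_{h,j}(u)^2\,du$. Write each $m_{h,j}$ as the integral of its derivative from $0$. By Lemma 4, the derivatives are orthogonal across $h$. The first two terms above therefore have total mean at most $\sqrt{2D_j}+D_j$.

It remains to bound $D_j$. For every small silo, including $g$ if it is small, $|m'_{h,j}|\le\beta_h$. For a small silo $h\ne g$, apply Lemma 5 to $\Pi$ under $P_0$. Take $Z_i$ to be the candidate coordinates of $z_i$, and $\Xi$ to be all other variables that describe the users. Given $\Xi$, the variables $W'_{h,j}(u)$ are centered and bounded by $\beta_h$. They are also independent across $j$, because each depends on one column. We may thus take $v=\beta_h^2$, which gives
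$$\operatorname{avg}_j\mathbb E_0\,m'_{h,j}(u)^2\le\beta_h^2\min\{1,\ 8n_h\epsilon_h^2/d+12n_h\delta\}.$$
By (4) and $N\delta\le1$, we get $\operatorname{avg}_jD_j\le2(1+8+12)\sqrt{c_0}$. This proves (7).

**Step 4: combining the two kinds.** We have $B_j(0)=1$ and $1-A_jB_j\le(1-\underline A_j)+\underline A_j|1-B_j|$. For every $|u|\le1$, the total variation distance between the laws of $V$ therefore satisfies
$$\mathrm{TV}(P^V_{j,u},P^V_0)=\mathbb E_0\big(1-A_j(u)B_j(u)\big)_+\le\mathbb E_0[1-\underline A_j]+\int_{-1}^1\mathbb E_0\big[A_j(u')|B_j'(u')|\big]\,du'.\tag{8}$$
Here $B_j'$ is the conditional expectation of the derivative of $\prod_{h\text{ large}}L_{h,j}$, and Fubini's theorem justifies the integral.

That derivative equals the product times $\mu\sum_iz_{ij}(\zeta_i-\mu u'z_{ij})$, and this factor is $\mu S_1$ under $P_{j,u'}$. By Bayes' rule and Lemma 4, the integrand in (8) equals $\mu\,\mathbb E_{j,u'}\big|\mathbb E_{j,u'}[S_1|V]\big|$.

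Because $x_1$ is uniform, the integral over $u'$ is twice an average over $x_1$. By (6), its mean over $j$ and $(J_l,x_l)_{l\ge2}$ is at most $12\sqrt\omega$. Together with (7), this shows that the prior mean of the distance in (8) is at most $Cc_0^{1/4}$.

Finally, $x_1$ is centered and $|\hat x_1|\le1$. By exchangeability,
$$\mathbb E\|\hat x\|_2^2=q\,\mathbb E[x_1\hat x_1]=q\,\mathbb E\big[x_1(\mathbb E_{J_1,x_1}\hat x_1-\mathbb E_0\hat x_1)\big]\le2q\,\mathbb E\,\mathrm{TV}(P^V_{J_1,x_1},P_0^V)\le Cc_0^{1/4}q.\qquad∎$$

### F.4 From views to regret

**Users of a small silo.** Let $F$ consist of the silo's coins, and of the transcript and the silo's records from the rounds before user $i$ arrives. Then $F$ is a function of the first kind of view. The silo's current contexts are independent of $(x,J,F)$, and together with $F$ they determine $a_i$. With $\check x=\mathbb E[x|F,J]$, Jensen's inequality and Lemma 6 give
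$$\mu\,\mathbb E[b_ia_i\langle\bar z_i,x\rangle]\le\mu\,\mathbb E\big[b_i|\langle\bar z_i,\check x\rangle|\big]\le\mu p\,(\mathbb E\|\check x\|_2^2)^{1/2}\le Cc_0^{1/8}pr .$$

**Users of a large silo.** Such a silo may know $\theta$ accurately, so here we use the privacy of its actions. Note that $\omega/\mu^2=q\omega/r^2\ge q/r\ge1$. The silo has at least $\lceil\omega/\mu^2\rceil$ users, so they can be partitioned into fixed sets $\mathcal I$ with $\omega/\mu^2\le|\mathcal I|\le4\omega/\mu^2$. Since $p\ge r/2$, each set has $p|\mathcal I|\ge q/2$.

Let $H=\sum_{i\in\mathcal I}b_i$ and $Q=\sum_{i\in\mathcal I}b_ia_i\bar z_i$. Whatever the arms are, $\|Q\|_2^2$ is at most $H$ times the squared operator norm of the $H\times q$ sign matrix with rows $\bar z_i$, $b_i=1$. Hence
$$\mathbb E\|Q\|_2^2\le C\,\mathbb E[H(H+q)]\le C(p|\mathcal I|)^2 .$$
The vector $Q$ is a function of $J$ and the second kind of view. By Cauchy–Schwarz and Lemma 6,
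$$\mu\sum_{i\in\mathcal I}\mathbb E[b_ia_i\langle\bar z_i,x\rangle]=\mu\,\mathbb E\langle Q,\hat x\rangle\le Cc_0^{1/8}pr|\mathcal I| .$$

**Conclusion.** Fix $c_0$ so that $Cc_0^{1/8}\le1/8$ in both cases. Sum (5) over the $Mt$ users and use $r\ge\omega e_t/\sqrt2$. This gives
$$R^*\ge\frac{Mt\,r^{1+\alpha}}{16}\ge\frac{c\,Mt\,e_t^{1+\alpha}}{\log^{1+\alpha}(eG)}\qquad\text{for every }t\in[T].$$

For the term $M$, use the same construction with $r=\frac12$ and the large-silo rewards everywhere. In round one, the contexts and arms are independent of $x$, so the last term of (5) vanishes. Hence $R^*\ge M/32$. ∎

## G Proofs of the Corollaries

**Proof of Corollary 1.** Put $u=Mt$ and $\mu^{(k)}=\max\{u^{-1/2},\sqrt{kG}/(u\epsilon)\}$. Definition 2 gives $\mu_t=\min\{\mu^{(d)},\max\{\sqrt{G/u},\mu^{(s)}\}\}$. Since $s\le d$, this means $\sqrt s\mu_t=\max\{f_1,f_2,f_3\}$, where
$$f_1=\sqrt{s/u},\qquad f_2=\frac{s\sqrt G}{u\epsilon},\qquad f_3=\min\Big\{\sqrt{sG/u},\frac{\sqrt{sGd}}{u\epsilon}\Big\}.$$

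Let $F_i=\sup_{0<u\le N}u\min\{1,f_i\}^{1+\alpha}$. Values $u<M$ contribute at most $M$. Rounding a larger $u$ down to a multiple of $M$ loses at most a factor of two. Hence $\Phi\asymp M+F_1+F_2+F_3$. Directly,
$$F_1=\min\{N,s^{\frac{1+\alpha}2}N^{\frac{1-\alpha}2}\},\qquad F_2=\min\{N,s\sqrt G/\epsilon\}.$$

With $A=sG$ and $B=d/\epsilon^2$, the function maximized in $F_3$ is
$$\min\Big\{u,\ A^{\frac{1+\alpha}2}u^{\frac{1-\alpha}2},\ (AB)^{\frac{1+\alpha}2}u^{-\alpha}\Big\}.$$
The first two entries are nondecreasing and the third is nonincreasing. The third meets the first at $u=\sqrt{AB}$ and the second at $u=B$. Thus $F_3\le\min\{N,\Gamma\}$, and this value is attained at $u=\min\{N,\max\{B,\sqrt{AB}\}\}$. ∎

**Proof of Corollary 2.** Let $\mu^\circ$ be the displayed minimum, attained at $j$. Every silo $g\le j$ has $n_g(\mu^\circ)^2\ge1$, and $\sum_{g\le j}(\mu^\circ n_g\epsilon_g)^2/s\ge1$. Hence $(\mu^\circ)^2\sum_gI_g(t,\mu^\circ)\ge1$, so $\mu_t\le\mu^\circ$.

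Conversely, the silos with $n_g\mu_t^2<1$ contribute at most $\sum_gn_g\epsilon_g^2/d\le\frac12$ to $\mu_t^2\sum_gI_g(t,\mu_t)$. The remaining silos therefore form a nonempty prefix $\{1,\dots,j\}$, with $n_j\mu_t^2\ge1$ and $\sum_{g\le j}(\mu_tn_g\epsilon_g)^2/s\ge\frac12$. This gives $\mu^\circ\le\sqrt2\,\mu_t$. ∎
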